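# The Effective Dimension of Shampoo Is a Quantum Functional

Claude

*Autonomous unpublished manuscript*

**Abstract.** The analysis of full-matrix AdaGrad is governed by the dimension of the space spanned by the gradients. We ask what replaces this dimension for Shampoo with the general exponents of Anil, Gupta, Koren, Regan and Singer. The answer is the quantum functional $F_\theta$ of algebraic complexity theory, whose parameter $\theta$ is the vector of exponents. We show that $F_\theta$ is the optimal constant in Shampoo's Kronecker upper bound for tensors of any order, and in a new elliptical potential inequality. We then prove that the worst-case regret of optimally tuned Shampoo, in dual averaging form, is $\Theta(F_\theta^{1/4}\sqrt T)$, with absolute constants. As an application, we exhibit a matrix problem on which two-sided Shampoo beats both one-sided variants, as well as scalar, diagonal and full-matrix AdaGrad, by a power of the dimension.

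## 1 Introduction

Guarantees for adaptive gradient methods rest on potential inequalities. Suppose that unit gradients span a space of dimension $d$, and let $\widehat H_t=\epsilon I+\sum_{s\le t}g_sg_s^{\mathsf T}$. The sums $\sum_t g_t^{\mathsf T}\widehat H_t^{-1}g_t$ and $\sum_t g_t^{\mathsf T}\widehat H_t^{-1/2}g_t$ then grow at most like $d\log T$ and $\sqrt{dT}$, and both rates are attained [9, 12].

Shampoo [11] replaces $\widehat H_t$ by a Kronecker product. Anil et al. [3] made its exponents adjustable, so that a factor too large to store can be dropped. Their Lemma 1 shows that $\widehat H_t\preceq rL_t^{1/p}\otimes R_t^{1/q}$ for matrix gradients of rank at most $r$, whenever $1/p+1/q=1$.

The rank is the same for all exponents, and it ignores how different gradients are positioned relative to each other. This paper identifies the quantity that plays the role of $d$ for each choice of exponents.

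### 1.1 Contributions

Let $\theta$ be the vector of exponents, which is $(1/p,1/q)$ for matrices, and let $V$ be a subspace containing the gradients.

- *Kronecker bound.* For tensors of any order, the best replacement for $r$ is the quantum functional of the individual gradients. With optimal exponents it equals the asymptotic slice rank (Theorem 2).
- *Potential inequalities.* Shampoo's two sums are at most $F_\theta(V)\log(1+T/\epsilon)$ and $6\sqrt{F_\theta(V)T}$. The first constant is sharp, and the second is sharp within a factor of three (Theorem 3). This is our main result, and to our knowledge it is new already for matrices.
- *Regret.* We give matching upper and lower bounds for every order, shape and choice of exponents (Theorem 4).
- *Separation.* On the spectral-norm ball, two-sided Shampoo can have regret $O(n^{1/8}\sqrt T)$ where the standard alternatives have regret $\Omega(n^{1/4}\sqrt T)$ for every learning rate (Corollary 5).

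### 1.2 Related work

For tensors of order $k$, Gupta et al. [11] prove the Kronecker bound with equal exponents and with $r$ the geometric mean of the ranks of the $k$ flattenings. Later analyses removed the rank from the matrix regret bound. One-sided Shampoo has a bound in terms of $\operatorname{Tr}L_T^{1/2}$ [2, 18]. Jiang et al. [13, Appendix C] give a rank-free bound for two-sided Shampoo, whose gradient term is of order $(\operatorname{Tr}L_T^{1/2}\operatorname{Tr}R_T^{1/2})^{1/2}$. Li et al. [14] treat one-sided and two-sided preconditioning together in the nonconvex setting. Theorem 3 recovers these gradient terms up to a constant, and can be polynomially smaller than *any* valid bound in terms of $L_T$, $R_T$ and the rank.

Quantum functionals were introduced by Christandl, Vrana and Zuiddam [6]. Sakabe, Doğan and Walter [15] proved that they coincide with Strassen's support functionals [16]. Doğan, Sakabe and Walter [8] compute them by entropic tensor scaling, and a related variational formula over scalings appears in [19]. Our Proposition 1 is a dual form of the theorem of [15], and its proof uses the iteration of [8]. We claim no novelty for it, and include a proof because we need it over the reals. We know of no earlier link between these functionals and online learning.

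Our main tool is complex interpolation, in the form for families developed by Coifman et al. [7]. Sutter, Berta and Tomamichel [17] used interpolation to prove multivariate trace inequalities, relating an interpolation kernel to the derivative of the matrix logarithm. We use the analogous identity for powers to make a sum over time telescope.

**Paper organization.** Section 2 gives the definitions. Section 3 states the main results, and Section 4 applies them to compare preconditioners. All proofs are in Appendix A.

## 2 Preliminaries

**Notation.** Gradients lie in $\mathbb R^{n_1}\otimes\cdots\otimes\mathbb R^{n_k}$, with the Euclidean norm. For a tensor $g$, let $g^{(i)}$ be the $n_i\times n_i$ Gram matrix of its $i$-th flattening. For a matrix $G$ these are $GG^{\mathsf T}$ and $G^{\mathsf T}G$. For a positive semidefinite (PSD) operator $H=\sum_l h_lh_l^{\mathsf T}$, the partial traces are $H^{(i)}=\sum_l h_l^{(i)}$.

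Fix a probability vector $\theta\in\mathbb R^k$. For a tuple $\mathbf X$ of PSD matrices we write $\mathbf X^\theta=\bigotimes_iX_i^{\theta_i}$, where $X^0=I$.

**Shampoo with general exponents.** Given $\epsilon>0$, set
$$L_{i,t}=\epsilon I+\sum_{s\le t}g_s^{(i)},\qquad K_t=\bigotimes_iL_{i,t}^{\theta_i}.$$
For $k=2$, the update of [3] is $w_{t+1}=w_t-\eta K_t^{-1/2}g_t$. For $k=1$ it is full-matrix AdaGrad. We study the sums
$$P_\alpha=\sum_{t=1}^T\langle g_t,K_t^{-\alpha}g_t\rangle,\qquad\alpha\in\{\tfrac12,1\}.$$
Here $P_{1/2}$ is the gradient term of the regret analysis. The sum $P_1$ is the elliptical potential, and $\eta^2P_1$ is the total squared length of the steps.

**Quantum functionals.** For a nonzero subspace $V$, let $[V]$ be the family of its images $(A_1\otimes\cdots\otimes A_k)V$ under real square matrices $A_i$. These are the gradient spaces obtained by reparametrizing each mode linearly. For a PSD operator $H$ of trace one, put
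$$S_\theta(H)=-\sum_i\theta_i\operatorname{Tr}\big(H^{(i)}\log H^{(i)}\big),$$
and define
$$F_\theta(V)=\sup\big\{e^{S_\theta(H)}:\ \operatorname{range}H\subseteq V'\text{ for some }V'\in[V]\big\}.$$

We write $F_\theta(g)$ when $V$ is spanned by $g$. This is the quantum functional of [6], and for a matrix it is the rank. In general, if $v_1,\dots,v_d$ is a basis of $V$, then $F_\theta(V)$ is the quantum functional of $\sum_lv_l\otimes e_l$ with weights $(\theta,0)$. For $k=1$ it is $\dim V$.

A *pattern* is a subspace spanned by coordinate tensors. A *cover* of $V$ is a tuple $\mathbf Q$ of PSD matrices such that $V$ lies in the span of the eigenvectors of $\mathbf Q^\theta$ with eigenvalue at least $1$. Its *cost* is $\prod_i(\operatorname{Tr}Q_i)^{\theta_i}$.

**Proposition 1** (cf. [8, 15])**.** The minimum cost of a cover of $V$ is $F_\theta(V)$. Allowing complex $A_i$ and $H$ does not change $F_\theta(V)$. If $V$ is a pattern, the supremum may be restricted to $V'=V$.

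## 3 Sharp Constants for General Exponents

### 3.1 Approximating the full matrix

**Theorem 2.** Let $r\ge1$, and suppose that $F_\theta(g_s)\le r$ for every nonzero $g_s$. Then
$$\epsilon I+\sum_{s\le t}g_sg_s^{\mathsf T}\preceq rK_t .$$
Conversely, if $r<F_\theta(g)$, the inequality fails at $t=1$ for some $g_1=(A_1\otimes\cdots\otimes A_k)g$.

By [6], $\min_\theta F_\theta(g)$ is the asymptotic slice rank of $g$ over $\mathbb C$. This is therefore the best constant that any choice of exponents can achieve on the reparametrizations of $g$.

The gain over [11] can be polynomial. Take $\theta=(\frac13,\frac13,\frac13)$ and
$$g=\sum_{j=1}^n(e_0\otimes e_j\otimes e_j+e_j\otimes e_0\otimes e_j+e_j\otimes e_j\otimes e_0).$$
Every flattening has rank $n+1$. The normalized marginals are $\rho=\operatorname{diag}(\frac13,\frac2{3n},\dots,\frac2{3n})$, which gives $F_\theta(g)\ge f:=3(n/2)^{2/3}$. The cover $Q_i=f\rho$ shows that equality holds.

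### 3.2 Potential inequalities

Let $E=\sum_t\|g_t\|^2$, and let $\lambda_{i,1}\ge\lambda_{i,2}\ge\cdots$ be the eigenvalues of $\sum_{t\le T}g_t^{(i)}$.

**Theorem 3.** Let $g_1,\dots,g_T\in V$, and let $\mathbf Q$ be a cover of $V$ with eigenvalues $q_{i,1}\ge q_{i,2}\ge\cdots$. Then
$$P_1\le\prod_i\Big(\sum_jq_{i,j}\log\big(1+\lambda_{i,j}/\epsilon\big)\Big)^{\theta_i},\qquad P_{1/2}\le6\prod_i\Big(\sum_j\sqrt{q_{i,j}\lambda_{i,j}}\Big)^{\theta_i}.$$
In particular, for gradients lying in any one member of $[V]$,
$$P_1\le F_\theta(V)\log(1+E/\epsilon),\qquad P_{1/2}\le6\sqrt{F_\theta(V)E}.\tag{1}$$
Conversely, for every $0<f<F_\theta(V)$, some $V'\in[V]$ contains a sequence of unit tensors with $P_1\ge f\log T$ and $P_{1/2}\ge2\sqrt{fT}$ for all large $T$. If $V$ is a pattern, one can take $V'=V$.

The algorithm does not know $V$ or the cover. The statistics need not commute with each other or with the cover. The trivial cover $Q_i=I$ gives the gradient terms quoted in Section 1.2, up to the constant.

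### 3.3 Worst-case regret

We use the dual averaging form of adaptive methods [9]. Let $\mathcal W$ be a closed convex set containing the Euclidean ball of radius $D$ about the origin. Take $\epsilon=2$ and play
$$w_t=\arg\min_{w\in\mathcal W}\Big\{\eta\sum_{s<t}\langle g_s,w\rangle+\tfrac12\langle w,K_{t-1}^{1/2}w\rangle\Big\}.\tag{2}$$
Let $\mathcal R_T(\eta)$ be the worst-case regret against comparators of norm at most $D$. The worst case is taken over convex losses whose gradients have norm at most $1$ and all lie in one member of $[V]$.

**Theorem 4.** For every $k$, $\theta$ and $V$,
$$\Big(\frac1{\sqrt2}-o(1)\Big)D\,F_\theta(V)^{1/4}\sqrt T\ \le\ \inf_{\eta>0}\mathcal R_T(\eta)\ \le\ \sqrt6\,D\,F_\theta(V)^{1/4}\sqrt{T+2},$$
where $o(1)\to0$ as $T\to\infty$. If $V$ is a pattern, the lower bound holds with gradients in $V$ itself.

Gradient descent has regret $O(D\sqrt T)$ in this setting. Thus $F_\theta(V)^{1/4}$ is the worst-case price of Shampoo's adaptivity.

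## 4 Comparison of Preconditioners

For a space of matrices, the results of [1, 15] give $F_\theta(V)=\sum_um_u^{1/p}n_u^{1/q}$. Here the $m_u\times n_u$ are the block sizes of the Harder–Narasimhan filtration of $V$, a canonical block triangular form. Our example can be computed directly.

**Two factors can be better than one.** Let $V_n$ be the pattern of $(n+1)\times(n+1)$ matrices supported on the entries $(0,j)$ and $(j,0)$, for $1\le j\le n$.

| Method | Effective dimension of $V_n$ |
|---|---|
| Full-matrix AdaGrad | $2n$ |
| Either one-sided Shampoo | $n+1$ |
| Two-sided Shampoo, $p=q=2$ | $2\sqrt n$ |

For the second row, a diagonal $H$ can make the relevant marginal uniform. For the third, the uniform $H$ gives the lower bound, and $Q_1=Q_2=\operatorname{diag}(n^{1/2},n^{-1/2},\dots,n^{-1/2})$ is a cover of the same cost.

**The statistics alone cannot detect this.** Cycle through the $2n$ coordinate matrices of $V_n$. After complete cycles,
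$$L_{1,T}=L_{2,T}=\epsilon I+T\operatorname{diag}(\tfrac12,\tfrac1{2n},\dots,\tfrac1{2n}),$$
and (1) gives $P_{1/2}=O(n^{1/4}\sqrt T)$. The same statistics arise from the rank-one gradients $e_je_j^{\mathsf T}$, with $j=0$ in half of the rounds. For that sequence $P_{1/2}$ is asymptotic to $2\operatorname{Tr}L_{1,T}^{1/2}\ge\sqrt{2nT}$. Hence any bound on $P_{1/2}$ that uses only the final statistics and the rank loses a factor of order $n^{1/4}$ on the first sequence.

**A simultaneous separation.** Adding a block of small gradients also defeats a scalar step size. Let $\mathcal W$ be the spectral-norm unit ball of $(2n+1)\times(2n+1)$ matrices. Consider linear losses with gradients in
$$\{A\oplus0:\ A\in V_n,\ \|A\|_F\le1\}\ \cup\ \{0\oplus\pm I_n/n\},$$
and measure regret against all of $\mathcal W$. Every method is run in the form (2). Diagonal AdaGrad uses the diagonal of $\widehat H_t$ as $K_t$, and scalar AdaGrad uses $(2+\sum_{s\le t}\|g_s\|^2)I$.

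**Corollary 5.** Let $T$ be sufficiently large in terms of $n$. Two-sided Shampoo with $\eta=n^{-1/8}$ has regret $O(n^{1/8}\sqrt T)$. For every learning rate, the worst-case regret is $\Omega(n^{1/4}\sqrt T)$ for both one-sided variants and for diagonal and full-matrix AdaGrad. It is $\Omega(n^{1/2}\sqrt T)$ for scalar AdaGrad.

## 5 Concluding Remarks

Each choice of Shampoo's exponents selects a quantum functional, which then acts as the dimension of the problem. Three limitations remain.

- The best absolute constant in the bound on $P_{1/2}$ lies between $2$ and $6$. We have not determined it.
- Theorem 3 applies unchanged to the update of [3]. The regret analysis of that update has a second term, caused by the changing norm, and we do not claim Theorem 4 for it.
- The gains require structure in the gradients. When $V$ is the whole space, $F_\theta(V)=\prod_in_i^{\theta_i}$.

## A Deferred proofs

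We use standard facts from [5]: operator monotonicity and concavity of $x^\gamma$ for $0\le\gamma\le1$, Cauchy interlacing, and Ky Fan's maximum principle. Modes with $\theta_i=0$ are left out of sums and products. Replacing $Q_i$ by $\beta_iQ_i$ with $\prod_i\beta_i^{\theta_i}=1$ preserves a cover and its cost; we call this *rescaling*. We write $\iota=\sqrt{-1}$.

### A.1 Transport and interpolation

**Lemma 6.** Let $\mathbf Q$ cover $V$, and let the $A_i$ be real or complex square matrices. Then $(\bigotimes_iA_i)V$ has a cover $\widetilde{\mathbf Q}$ with the same eigenvalues. If $A_i$ is invertible, one can take
$$\widetilde Q_i=\sum_j(q_{i,j}-q_{i,j+1})\Pi_{i,j},\qquad q_{i,n_i+1}=0.$$
Here the columns of $B_{i,j}$ are the first $j$ orthonormal eigenvectors of $Q_i$, and $\Pi_{i,j}$ is the orthogonal projection onto the range of $A_iB_{i,j}$.

*Proof.* Write $Q_i=U_i\operatorname{diag}(q_i)U_i^*$. Take a QR decomposition $A_iU_i=\widetilde U_iR_i$, and set $\widetilde Q_i=\widetilde U_i\operatorname{diag}(q_i)\widetilde U_i^*$. In the product basis given by the $U_i$, the space $V$ is supported on
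$$\Omega=\Big\{x:\prod_iq_{i,x_i}^{\theta_i}\ge1\Big\}.$$
This set is closed under decreasing any coordinate, and the $R_i$ are upper triangular. So the image of $V$ is supported on $\Omega$ in the basis given by the $\widetilde U_i$. For invertible $A_i$, the first $j$ columns of $\widetilde U_i$ span the range of $A_iB_{i,j}$. ∎

For $0<\gamma<1$, define
$$d\nu_\gamma(y)=\frac{\sin\pi\gamma}{2(\cosh\pi y+\cos\pi\gamma)}\,dy,$$
and let $\nu_1$ be the point mass at $0$. In the strip $0<\operatorname{Re}z<1$, this is the harmonic measure of the line $1+\iota y$ as seen from $\gamma$ [10]. It has mass $\gamma$, and its Fourier transform is
$$\int e^{\iota xy}\,d\nu_\gamma(y)=\frac{\sinh\gamma x}{\sinh x},\qquad|\operatorname{Im}x|<\pi.\tag{3}$$

**Lemma 7.** For $L_i\succ0$, $Q_i\succeq0$ and any tensor $g$, the tensor $\phi=(\mathbf L^\theta)^{-1/2}g$ satisfies
$$\langle\phi,\mathbf Q^\theta\phi\rangle\le\sum_i\int\operatorname{Tr}\Big(Q_iL_i^{-(1+\iota y)/2}g^{(i)}L_i^{-(1-\iota y)/2}\Big)d\nu_{\theta_i}(y).$$
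If $g^{(i)}\preceq L_i$ for all $i$, the right side is at most $\sum_i\theta_i\operatorname{Tr}Q_i$.

*Proof.* If some $\theta_i=1$, the first claim is an equality. Otherwise assume $Q_i\succ0$, by continuity.

Let $z_i$ map the unit disc conformally onto the strip, with $z_i(0)=\theta_i$. The line $\operatorname{Re}z=1$ corresponds to an arc $\Gamma_i$ of normalized length $\theta_i$. On this arc, $\operatorname{Im}z_i$ pushes normalized length forward to $\nu_{\theta_i}$. Since $\sum_i\theta_i=1$, we can rotate the maps so that the arcs partition the circle.

The function
$$u(\zeta)=\Big(\bigotimes_iQ_i^{z_i(\zeta)/2}L_i^{-z_i(\zeta)/2}\Big)g$$
is bounded and holomorphic. Hence $\|u(0)\|^2=\langle\phi,\mathbf Q^\theta\phi\rangle$ is at most the boundary mean of $\|u\|^2$. On $\Gamma_i$ every factor except the $i$-th is unitary, so $\|u\|^2$ equals the $i$-th integrand. This proves the first claim.

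If $g^{(i)}\preceq L_i$, the matrix multiplying $Q_i$ is at most $I$, which gives the second claim. ∎

### A.2 Proof of Proposition 1

*Every cover costs at least $F_\theta(V)$.* Take any $H$ allowed in the definition, possibly complex. By Lemma 6 we may assume that the cover $\mathbf Q$ covers the range of $H$. Adding $\delta I$ and later letting $\delta\to0$, we may also assume $Q_i\succ0$. Nonnegativity of relative entropy gives
$$0\le\operatorname{Tr}(H\log\mathbf Q^\theta)=\sum_i\theta_i\operatorname{Tr}(H^{(i)}\log Q_i)\le\sum_i\theta_i\log\operatorname{Tr}Q_i-S_\theta(H).$$

*Some real cover costs at most $F_\theta(V)$.* Let $\psi_0$ be the normalization of $\sum_lv_l\otimes e_l$, for a basis $(v_l)$ of $V$. Give the extra mode weight zero. Restrict each weighted mode to the range of $\psi_0^{(i)}$; a cover of the restricted space extends by zero. Define
$$\rho_{i,s}=\psi_s^{(i)},\qquad\phi_s=(\boldsymbol\rho_s^\theta)^{-1/2}\psi_s,\qquad c_s=\|\phi_s\|^2,\qquad\psi_{s+1}=\phi_s/\sqrt{c_s}.$$
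Tracing out the extra mode of $\psi_s\psi_s^{\mathsf T}$ gives an operator $H_s$ allowed in the definition of $F_\theta(V)$. Put $f=\sup_se^{S_\theta(H_s)}\le F_\theta(V)$.

Lemma 7 with $Q_i=\rho_{i,s+1}$, followed by Jensen's inequality, gives
$$1\ge c_s\langle\psi_{s+1},\boldsymbol\rho_{s+1}^\theta\psi_{s+1}\rangle\ge c_se^{-S_\theta(H_{s+1})}.$$
Therefore $c_s\le f$. Now set
$$A_{i,m}=\rho_{i,m-1}^{-\theta_i/2}\cdots\rho_{i,0}^{-\theta_i/2},\qquad Q_{i,m}=(A_{i,m}^{\mathsf T}A_{i,m})^{-1/(m\theta_i)}.$$

Horn's inequality [5] states that $\sum_js_j(X_1\cdots X_m)^a\le\sum_j\prod_ls_j(X_l)^a$ for $a>0$, where the $s_j$ are the singular values in decreasing order. Applying it to $A_{i,m}^{-1}$ and then using the AM–GM inequality,
$$\operatorname{Tr}Q_{i,m}\le\sum_j\prod_{s<m}\lambda_j(\rho_{i,s})^{1/m}\le1.$$

We also have $\langle\psi_0,(\mathbf Q_m^\theta)^{-m}\psi_0\rangle=c_0\cdots c_{m-1}\le f^m$. So the spectral measure of $\mathbf Q_m^\theta$ at $\psi_0$ gives mass at most $(xf)^m$ to $[0,x]$. Let $\mathbf Q$ be a subsequential limit of $\mathbf Q_m$. The spectral measures converge weakly along the subsequence, so the limit has no mass below $1/f$. Thus $f\mathbf Q$ covers $V$ at cost at most $f$.

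The two parts show that $f$, the minimum cost, and the real and complex suprema are all equal. If $V$ is a pattern, start from its coordinate basis. Then every $\rho_{i,s}$ is diagonal, so every $H_s$ has range in $V$. ∎

We record a consequence for the lower bounds. Let $K_{H,\delta}=\bigotimes_i(H^{(i)}+\delta I)^{\theta_i}$. By Jensen's inequality,
$$\operatorname{Tr}(HK_{H,\delta}^{-\alpha})\ge\exp\big(-\alpha\operatorname{Tr}(H\log K_{H,\delta})\big),$$
and the right side tends to $e^{\alpha S_\theta(H)}$ as $\delta\to0$. So for every $0<f<F_\theta(V)$ there are an allowed $H$ and a $\delta>0$ with
$$\operatorname{Tr}(HK_{H,\delta}^{-\alpha})>f^\alpha\qquad\text{for }\alpha\in\{\tfrac12,1\}.\tag{4}$$
For a pattern, $H$ can be taken with range in $V$.

### A.3 Proof of Theorem 2

Fix $g\ne0$. Let $L_i=g^{(i)}+\delta I$ and $\phi=(\mathbf L^\theta)^{-1/2}g$. By Proposition 1, Lemma 6 and rescaling, the span of $\phi$ has a cover $\mathbf Q$ with every trace equal to $F_\theta(g)$. Lemma 7 gives
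$$\|\phi\|^2\le\langle\phi,\mathbf Q^\theta\phi\rangle\le F_\theta(g),$$
which means that $gg^{\mathsf T}\preceq F_\theta(g)\mathbf L^\theta$. Letting $\delta\to0$, we get $gg^{\mathsf T}\preceq F_\theta(g)\bigotimes_i(g^{(i)})^{\theta_i}$.

The map $\mathbf X\mapsto\mathbf X^\theta$ is jointly concave in the Loewner order [4]. It is also homogeneous of degree one, and hence superadditive. Summing over the gradients and the term $\epsilon I$ proves the upper bound.

For the converse, apply (4) to the span of $g$ with $f=r$. Then $H=hh^{\mathsf T}$ for a reparametrization $h$ of $g$. The gradient $g_1=\sqrt{\epsilon/\delta}\,h$ satisfies $\langle g_1,K_1^{-1}g_1\rangle>r$. ∎

### A.4 Proof of Theorem 3

We will transport one fixed cover by the current preconditioner in every round. The next lemma shows that the resulting terms telescope, although the transported cover keeps moving.

**Lemma 8.** Let $L_t=\epsilon I+\Delta_1+\dots+\Delta_t$ with each $\Delta_t\succeq0$, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $L_T-\epsilon I$. Let $B$ have $j$ orthonormal columns, and let $0<\tau\le1$. Put $C_t=B^{\mathsf T}L_t^{-\alpha\tau}B$ and
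$$\omega_t=\int\big\|\Delta_t^{1/2}L_t^{-\alpha(1+\tau-\iota y)/2}BC_t^{-1/2}\big\|_F^2\,d\nu_\tau(y).$$
Then
$$\sum_t\omega_t\le\tau\sum_{l\le j}\varphi_\alpha(\lambda_l),\qquad\text{where }\varphi_1(\lambda)=\log(1+\lambda/\epsilon),\quad\varphi_{1/2}(\lambda)=6\sqrt\lambda .$$

*Proof.* For $a,b>0$ and $0<\gamma\le1$, identity (3) with $x=\frac12\log(a/b)$ gives
$$\int a^{(\gamma-1-\iota y)/2}\,b^{(\gamma-1+\iota y)/2}\,d\nu_\gamma(y)=\frac{a^\gamma-b^\gamma}{a-b}.$$
Working in an eigenbasis of $L_t$, we see that the left side of (5) below is the derivative of $L\mapsto L^\gamma$ at $L_t$ in the direction $\Delta_t$. Operator concavity therefore yields
$$\int L_t^{(\gamma-1-\iota y)/2}\Delta_tL_t^{(\gamma-1+\iota y)/2}\,d\nu_\gamma(y)\preceq L_t^\gamma-L_{t-1}^\gamma.\tag{5}$$

*Case 1: $\alpha=1$.* By (5) with $\gamma=\tau$,
$$\omega_t\le\operatorname{Tr}\big(C_t^{-1}B^{\mathsf T}L_t^{-\tau}(L_t^\tau-L_{t-1}^\tau)L_t^{-\tau}B\big).$$
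The matrix $L_{t-1}^{-\tau/2}BC_{t-1}^{-1}B^{\mathsf T}L_{t-1}^{-\tau/2}$ is an orthogonal projection, so $L_{t-1}^\tau\succeq BC_{t-1}^{-1}B^{\mathsf T}$. It follows that
$$\omega_t\le j-\operatorname{Tr}(C_{t-1}^{-1}C_t)\le\log\det C_{t-1}-\log\det C_t.$$
The sum is thus at most $-\log\det\big(B^{\mathsf T}(L_T/\epsilon)^{-\tau}B\big)$. Cauchy interlacing bounds this by $\tau\sum_{l\le j}\log(1+\lambda_l/\epsilon)$.

In the remaining cases $\alpha=\frac12$, and we write $\sigma=\sin(\pi\tau/2)$.

*Case 2: $\tau\le\frac14$.* Put $\gamma=(1-\tau)/2$ and substitute $y=2v$. The exponent in $\omega_t$ becomes $(\gamma-1+\iota v)/2$. Since $\cos\pi\gamma=\sigma$, the measure becomes
$$\frac{\sin\pi\tau}{\cosh2\pi v+\cos\pi\tau}\,dv=\frac{2\sigma}{\cosh\pi v-\sigma}\,d\nu_\gamma(v).$$
The prefactor is at most $\pi\tau/(1-\pi/8)\le6\tau$. Using (5) and $C_t^{-1}\preceq C_T^{-1}$, we obtain
$$\sum_t\omega_t\le6\tau\operatorname{Tr}\big(C_T^{-1}B^{\mathsf T}(L_T^\gamma-\epsilon^\gamma I)B\big)=6\tau\operatorname{Tr}\big(\Pi\,(L_T^{1/2}-\epsilon^\gamma L_T^{\tau/2})\big).$$
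Here $\Pi=L_T^{-\tau/4}BC_T^{-1}B^{\mathsf T}L_T^{-\tau/4}$ is an orthogonal projection of rank $j$. Moreover,
$$L_T^{1/2}-\epsilon^\gamma L_T^{\tau/2}\preceq L_T^{1/2}-\epsilon^{1/2}I\preceq(L_T-\epsilon I)^{1/2}.$$
Ky Fan's principle finishes this case.

*Case 3: $\tau>\frac14$.* Fix $t$ and $y$. Put $z=(1+\tau-\iota y)/4$, $R_s=(L_t+sI)^{-1}$ and $N_s=B^{\mathsf T}R_sB$. We use the formula
$$L_t^{-z}=\frac{\sin\pi z}\pi\int_0^\infty s^{-z}R_s\,ds,\qquad 0<\operatorname{Re}z<1.$$
It gives $\Delta_t^{1/2}L_t^{-z}BC_t^{-1/2}=\frac{\sin\pi z}\pi\int_0^\infty X_sZ_s\,ds$, where
$$X_s=s^{-1/4}\Delta_t^{1/2}R_sBN_s^{-1/2},\qquad Z_s=s^{1/4-z}N_s^{1/2}C_t^{-1/2}.$$
The same formula with exponent $\tau/2$ gives $\int Z_s^*Z_s\,ds=(\pi/\sigma)I$. By Cauchy–Schwarz, applied to each row,
$$\big\|\Delta_t^{1/2}L_t^{-z}BC_t^{-1/2}\big\|_F^2\le\frac{|\sin\pi z|^2}{\pi\sigma}\int_0^\infty\|X_s\|_F^2\,ds.$$

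Now $|\sin\pi z|^2=\frac12(\cosh(\pi y/2)+\sigma)$. By (3), its integral against $\nu_\tau$ is $\sigma(1+\tau)/2$.

The quantity $s^{1/2}\|X_s\|_F^2$ does not depend on $y$. It is exactly the $\omega_t$ of Case 1, with $\tau=1$ and with $\epsilon+s$ in place of $\epsilon$. Consequently,
$$\sum_t\omega_t\le\frac{1+\tau}{2\pi}\sum_{l\le j}\int_0^\infty s^{-1/2}\log(1+\lambda_l/s)\,ds=(1+\tau)\sum_{l\le j}\sqrt{\lambda_l}.$$
Since $1+\tau\le5\tau$, the lemma follows. ∎

**Upper bounds.** The tuple $(Q_i^\alpha)_i$ also covers $V$. Transport it by $A_i=L_{i,t}^{-\alpha\theta_i/2}$, using Lemma 6. The result $\widetilde{\mathbf Q}$ covers the span of $\xi_t=K_t^{-\alpha/2}g_t$, so $\|\xi_t\|^2\le\langle\xi_t,\widetilde{\mathbf Q}^\theta\xi_t\rangle$. Its projections are
$$\Pi_{i,j}=A_iB_{i,j}\big(B_{i,j}^{\mathsf T}A_i^2B_{i,j}\big)^{-1}B_{i,j}^{\mathsf T}A_i.$$

Apply Lemma 7 with $L_{i,t}^\alpha$ in place of $L_i$. This gives
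$$\langle g_t,K_t^{-\alpha}g_t\rangle\le\sum_i\sum_j(q_{i,j}^\alpha-q_{i,j+1}^\alpha)\,\omega_{i,j,t},$$
where $\omega_{i,j,t}$ is the quantity of Lemma 8 for $\Delta_t=g_t^{(i)}$, $B=B_{i,j}$ and $\tau=\theta_i$. The coefficients are nonnegative. Summing over $t$, and then summing by parts in $j$,
$$P_\alpha\le\sum_i\theta_i\sum_jq_{i,j}^\alpha\,\varphi_\alpha(\lambda_{i,j}).$$

Taking the infimum over rescalings turns this weighted arithmetic mean over $i$ into the geometric mean in the theorem. To obtain (1), take a cover of minimum cost and use $\sum_j\lambda_{i,j}=E$, together with Cauchy–Schwarz when $\alpha=\frac12$. Lemma 6 extends (1) to every member of $[V]$.

**Lower bounds.** Take $H$ and $\delta$ from (4). Write $H=\frac1N\sum_{l=1}^Nh_lh_l^{\mathsf T}$ with unit tensors $h_l$ in the range of $H$. For example, if $H$ has eigenpairs $(\mu_j,v_j)$, take all the sums $\sum_j\pm\sqrt{\mu_j}\,v_j$. Repeat periodically the sequence
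$$h_1,-h_1,h_2,-h_2,\dots,h_N,-h_N.\tag{6}$$

For large $t$,
$$L_{i,t}\preceq\epsilon I+(t+2N)H^{(i)}\preceq t(H^{(i)}+\delta I),$$
and so $K_t^{-\alpha}\succeq t^{-\alpha}K_{H,\delta}^{-\alpha}$. Average over periods and use the strict inequality (4). For large $T$, the odd rounds and the even rounds each contribute at least $\frac12f\log T$ to $P_1$, and at least $\sqrt{fT}$ to $P_{1/2}$. ∎

### A.5 Proof of Theorem 4

Write $F=F_\theta(V)$.

**Upper bound.** The matrices $K_t^{1/2}$ are nondecreasing. The standard dual averaging inequality [9, Proposition 2] therefore bounds the regret against any $w\in\mathcal W$ by
$$\frac1{2\eta}\langle w,K_T^{1/2}w\rangle+\frac\eta2\sum_t\langle g_t,K_{t-1}^{-1/2}g_t\rangle.\tag{7}$$
Since $g_t^{(i)}\preceq I$, we have $L_{i,t-1}\succeq L_{i,t}-I$, which is the statistic at time $t$ for $\epsilon=1$. By (1), the sum in (7) is at most $6\sqrt{FT}$. Also $K_T\preceq(T+2)I$. Optimizing $\eta$ gives the claim.

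**Lower bound.** We use linear losses. Suppose the past gradients sum to $jg$ with $j\ge0$. Then the gain $-\langle g,w_t\rangle$ is nondecreasing in $\eta$, as one sees by adding the optimality inequalities for two learning rates. It also satisfies
$$0\le-\langle g,w_t\rangle\le\eta j\langle g,K_{t-1}^{-1/2}g\rangle.\tag{8}$$
Indeed, first-order optimality against $0\in\mathcal W$ gives $\langle w_t,K_{t-1}^{1/2}w_t\rangle\le-\eta j\langle g,w_t\rangle$, and Cauchy–Schwarz then gives (8).

Let $\eta_0=D/(\sqrt2F^{1/4})$.

*Suppose $\eta\ge\eta_0$.* Use the sequence (6) and the comparator $0$. In odd rounds $w_t=0$. In even rounds the loss is $-\langle g_{t-1},w_t\rangle\ge0$, and it is at least its value for $\eta_0$.

For $\eta_0$, the unconstrained minimizer in (2) is $-\eta_0K_{t-1}^{-1/2}g_{t-1}$. If $\pm g_{t-1}$ has occurred $m$ times, Theorem 2 bounds its squared norm by $\eta_0^2F/m$. So it lies in $\mathcal W$ for all large $t$, and the loss is then $\eta_0\langle g_{t-1},K_{t-1}^{-1/2}g_{t-1}\rangle$. By the estimate for the odd rounds in Section A.4, the regret is at least $\eta_0\sqrt{fT}-O(1)$ for any fixed $f<F$.

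*Suppose $\eta\le\eta_0$.* Choose a unit product tensor $g$ in a member of $[V]$. Suitable rank-one maps $A_i$ produce one, and a pattern already contains one. Alternate $g$ and $-g$ for $T-m$ rounds, then play $g$ for $m$ rounds, where $T-m$ is even and $m=D\sqrt T/\eta_0+O(1)$.

Here $K_tg=(t+2)g$, and the losses in the first phase are nonnegative. By (8), the regret against $-Dg$ is at least
$$Dm-\frac{\eta_0m^2}{2\sqrt{T-m}}=\Big(\frac{D^2}{2\eta_0}-o(1)\Big)\sqrt T.$$

Both estimates are uniform in $\eta$. Since $\eta_0\sqrt F=D^2/(2\eta_0)=DF^{1/4}/\sqrt2$, the theorem follows. ∎

### A.6 Proof of Corollary 5

**Two-sided Shampoo.** Matrices in $V_n$ have rank at most two. So a best comparator has the form $w=W_1\oplus cI_n$, with $\|W_1\|_F^2\le2$ and $|c|\le1$. The statistics are block diagonal, and therefore
$$\langle w,K_T^{1/2}w\rangle\le2\sqrt{T+2}+n\sqrt{2+T/n^2}=(3+o(1))\sqrt T.$$

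The sum in (7) splits over the two blocks. As in Section A.5, the first block contributes at most $6\sqrt{2\sqrt n\,T}$. The second contributes at most
$$\sum_{m\le T}\frac{1/n}{\sqrt{2+(m-1)/n^2}}\le2\sqrt T.$$
Taking $\eta=n^{-1/8}$ gives the upper bound.

**One-sided, full-matrix and diagonal methods.** The domain contains the Frobenius unit ball. Apply Theorem 4 with $D=1$ to the pattern $V_n\oplus0$. Its effective dimension is $n+1$ for either one-sided method and $2n$ for full-matrix AdaGrad. In the last case, both sequences of Section A.5 can be chosen to consist of signed coordinate matrices. On such sequences diagonal and full-matrix AdaGrad coincide.

**Scalar AdaGrad.** Repeat the argument of Section A.5 with $\eta_0=\sqrt n$. For $\eta\ge\eta_0$, alternating a unit gradient with its negative gives regret at least $(1-o(1))\sqrt{nT}$.

For $\eta\le\eta_0$, end this alternation with $m=\sqrt{nT}+O(1)$ copies of $0\oplus I_n/n$. The comparator $0\oplus(-I_n)$ gains $m$. By (8), the algorithm gains at most $\eta_0m^2/(2n\sqrt{T-m})$. The regret is thus at least $(\frac12-o(1))\sqrt{nT}$. ∎
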